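# How Local Are Prices in Preferential Attachment Economies?

Claude

*Autonomous unpublished manuscript*

**Abstract**

Kakade, Kearns, Ortiz, Pemantle and Suri bound equilibrium prices in a network economy by solving small subeconomies, and report exponentially small errors under preferential attachment. We prove sharp limits on this method in their bipartite $(\alpha,\nu)$-model.

For $\nu=1$ and $\alpha<1$, the mean error at radius $k$ in a large economy is $e^{-k\log k+O(k)}$, and no rule based on the unlabeled radius-$k$ neighborhood has a better rate. For every $\nu\ge2$, the fixed-radius lower bounds fail to converge to the prices.

We then ask how large a subeconomy, of any shape, is needed to prove that a price is at least $w$. If $\alpha\nu^2<1$ and $w$ is an integer with $w(\nu-1)\ge2$, then order $(\log n)^\kappa$ sellers are necessary for a typical seller and sufficient for a positive fraction of sellers, where $\kappa$ is explicit. If $\alpha\nu^2>1$, a constant fraction of the whole market is needed once $w$ exceeds an explicit ceiling, which is at most the average price.

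## 1 Introduction

When trade is restricted to the edges of a network, a single good can sell at many prices. Kakade et al. [2004] studied these prices on networks grown by preferential attachment. Their main tool, the Frontier Bound, traps a seller's price between its prices in two subeconomies. They noted that the bounds can be poor on specially built graphs. In their generative model, however, simulations with $\alpha=0$ and $\nu=1$ suggested an error that falls exponentially with the radius examined. They proved no rate.

The same equilibria appear in another literature as *balanced loads* (Hajek [1990]). Hajek [1996] showed that on infinite networks a boundary can influence loads from arbitrarily far away. Anantharam and Salez [2016] proved that load distributions nevertheless converge along locally convergent graph sequences, and Delgosha and Anantharam [2018] treated hypergraphs. For arbitrary graphs, which correspond to markets with two sellers per buyer, Christiansen et al. [2024] obtain a $(1+\varepsilon)$-approximation from radius $O(\varepsilon^{-2}\log^2 n)$. In a small-world network, that radius covers everything. Amini and Wu [2026] justify local computation for other network equilibria, assuming contraction or that upper and lower iterations meet. None of these results says how much of a preferential attachment economy the Frontier Bound needs.

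In this paper we find three different answers.

- On preferential attachment trees ($\nu=1$, $\alpha<1$), the error decays factorially, which is optimal.
- For $\nu\ge2$ and $\alpha\nu^2<1$, the smallest proofs of an integer price $w\ge2$ have polylogarithmic size for a positive fraction of sellers. We determine that size up to a constant factor.
- For $\alpha\nu^2>1$, no subeconomy of sublinear size can prove a price above an explicit ceiling.

Our proofs adapt several known techniques. Product bounds on subgraph probabilities go back to Bollobás and Riordan [2004]. The truncated first moment of Dereich et al. [2012], and the ascent through layers of hubs in Dommers et al. [2010], were developed for single paths. We need versions for branching structures, with no loss in the exponent. The principle that dense subgraphs must be large was used by Anantharam and Salez [2016] for light-tailed degrees. Under power laws it holds only above a threshold density, which we locate.

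## 2 Network Markets and Frontier Bounds

Let $G$ be a bipartite graph of buyers and sellers. Each buyer has one unit of money, and each seller has one unit of a common good. An *equilibrium* is a system of payments $f(b,s)\ge0$ along edges in which every buyer spends her whole unit and pays only her cheapest neighbors. The *price* $p_s$ is the total that $s$ receives. Equilibria exist and their prices are unique (Gale [1960]). With equally many buyers and sellers, the average price is 1.

An induced subgraph has a *seller frontier* if it contains all neighbors of its buyers, and a *buyer frontier* if it contains all neighbors of its sellers. The Frontier Bound (Kakade et al. [2004], Theorem 1) says that prices in the induced economy are lower bounds on the true prices in the first case, and upper bounds in the second.

Let $p_j^{(k)}$ be the price of seller $j$ in the ball of radius $k$ around $j$. It is a lower bound for even $k$ and an upper bound for odd $k$. For a random economy with $n$ sellers, put
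$$\mathrm{Err}_n(k)=\frac1n\sum_j\mathbb E\,\bigl|p_j^{(k)}-p_j\bigr| .$$

A ball may be a wasteful choice of subeconomy. For $w>0$, let $\mathrm{Cert}_w(j)$ be the least number of sellers in *any* subgraph with a seller frontier that gives $j$ a price of at least $w$. It is infinite exactly when $p_j<w$.

This quantity limits other methods too. Suppose an algorithm reads neighbor lists, and announces $p_j\ge w$ only when this holds in every finite network consistent with what it has read. Then it must read at least $w\,\mathrm{Cert}_w(j)$ lists (Lemma 13).

## 3 The Generative Model

The bipartite $(\alpha,\nu)$-model has parameters $\alpha\in[0,1]$ and an integer $\nu\ge1$. At time $t$ there are $t$ buyers and $t$ sellers, each identified with its arrival time. So that $\nu$ distinct sellers are always available, we start at time $\nu$ from the complete bipartite graph.

Write $d_t$ for degree at time $t$, and $E_t=(1+\nu)t-\nu$ for the number of edges. On each side of the market, let
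$$q_t(v)=(1-\alpha)\frac{d_t(v)}{E_t}+\frac\alpha t .$$
Seller $t+1$ links to one buyer sampled from $q_t$. Buyer $t+1$ samples sellers from $q_t$, discarding repeats, until she has $\nu$ of them, and links to these. We call the retained samples *draws*. A vertex that draws $v$ is a *child* of $v$. The economy is the graph at time $n$.

We use the notation
$$\beta=\frac{(1-\alpha)\nu}{1+\nu},\qquad \gamma=\frac{1-\alpha}{1+\nu},\qquad a=1-\beta=\frac{1+\alpha\nu}{1+\nu},\qquad \lambda=\frac\beta a .$$
The conditions $\alpha\nu^2<1$, $\nu a<1$ and $\lambda>\nu-1$ are equivalent. The exponent $1-\nu a$ already occurs in the source paper's estimate of the wealth of the oldest sellers.

The *height* of a vertex is $h(v)=\log(n/v)$, and we put
$$R_j=\frac{\log n}{1+h(j)}.$$
For a typical seller, $R_j$ is of order $\log n$.

## 4 Locality of Prices: Theory

All proofs are in the Appendix. We begin with trees, the case in which local approximation was tested.

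**Theorem 1** *(Factorial Decay) Let $\nu=1$ and $\alpha<1$. There are $c,C>0$ such that, for every $k\ge2$:*

*(a) $\mathrm{Err}_n(k)\le C^k/k!+Ce^{-cn}$ for all $n$.*

*(b) For all sufficiently large $n$, every estimate of $p_j$ from the unlabeled rooted ball of radius $k$ has mean absolute error, averaged over $j$, at least $c^k/k!$.*

*Moreover, if $k\ge(1+\varepsilon)\log n/\log\log n$ for a fixed $\varepsilon>0$, then with probability tending to 1 we have $p_j^{(k)}=p_j$ for all $j$.*

Giving each new buyer a second seller destroys this convergence.

**Theorem 2** *(No Convergence) Let $\nu\ge2$ and $\alpha\in[0,1]$. There is $c>0$ such that, for all large $n$, $\mathrm{Err}_n(k)\ge c$ for every even $k\le\log\log n/\log\nu$.*

The cause is the boundary effect studied by Hajek: a tree-shaped neighborhood has too few buyers to support the true prices. Our two main results measure the cost of overcoming it.

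**Theorem 3** *(Polylogarithmic Certificates) Let $\nu\ge2$ and $\alpha\nu^2<1$. Let $w$ be an integer with $w(\nu-1)\ge2$, and put*
$$\kappa=\frac{\log\bigl(w(\nu-1)\bigr)}{\log\bigl(\lambda/(\nu-1)\bigr)} .$$
*For every $\varepsilon>0$ there are $c,C,\delta>0$ such that, for all large $n$:*

*(a) For each $j\le n$, $\mathrm{Cert}_w(j)\ge cR_j^{\kappa}$ with probability at least $1-\varepsilon$.*

*(b) For each $j\le\delta n$, $\mathrm{Cert}_w(j)\le CR_j^{\kappa}$ with probability at least $1-\varepsilon$.*

The exponent has a simple reading. To prove that a seller earns $w$, one exhibits $w$ customers and proves that their $w(\nu-1)$ alternatives are just as expensive. Heights can be made to grow by a factor $\lambda/(\nu-1)$ per round. The argument closes when it reaches the oldest sellers, which have many customers in common.

When $\lambda<\nu-1$, this ascent is impossible.

**Theorem 4** *(Price Ceiling) Let $\alpha\nu^2>1$, and put*
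$$r=\Bigl\lfloor\frac{1+\nu}{1+\alpha\nu}\Bigr\rfloor\in\{1,\dots,\nu-1\},\qquad w^*=\frac1{\nu-r}.$$
*For all real $w,\varepsilon>0$ there are $c,C,\delta>0$ such that, for all large $n$:*

*(a) If $w>w^*$, then with probability at least $1-\varepsilon$, every seller has $\mathrm{Cert}_w(j)>\delta n$.*

*(b) If $w<w^*$, $r\ge2$ and $1/a$ is not an integer, then each $j\le\delta n$ has $\mathrm{Cert}_w(j)\le(\log n)^C$ with probability at least $1-\varepsilon$.*

*(c) If $w<w^*$ and $r=1$, then each $j\le n/2$ has $\mathrm{Cert}_w(j)\le C$ with probability at least $c$.*

## 5 Locality of Prices: Illustrations

**Pure Preferential Attachment:** Figure 1 of Kakade et al. [2004] uses $\alpha=0$ and $\nu=2$. There $\kappa=\log_2w$, so proving a price of 2 takes order $\log n$ sellers, and proving a price of 4 takes order $\log^2n$. For $\nu=3$ and $\nu=4$, the exponents at $w=2$ are about $3.42$ and $6.23$.

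**Dependence on $\alpha$:** Take $\nu=4$. The supremum of the prices that can be certified with $o(n)$ sellers falls in steps, although the average price is always 1.

| Range of $\alpha$ | $[0,\frac1{16})$ | $(\frac1{16},\frac16)$ | $(\frac16,\frac38)$ | $(\frac38,1]$ |
|---|---|---|---|---|
| Ceiling | none | $1$ | $1/2$ | $1/3$ |

**Scope:** We do not determine the exponent for noninteger $w$, or the ceiling exactly at a step. Theorems 2–4 concern guaranteed lower bounds. They do not rule out good local estimates that carry no such guarantee.

## 6 Appendix

We first prove facts about the random graph and then turn to prices. Constants $c,C>0$ may change from line to line. They may depend on the fixed parameters and on the constant $K$ below, but not on $n$, $j$, $k$ or the size of a subgraph.

### 6.1 Statistics of the Graph

Since $E_t$ is deterministic, **the buyers' draws and the sellers' draws are independent processes**. The former determine the seller degrees, and the latter determine the buyer degrees.

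**Lemma 5** *There is $\eta>0$ with the following property. Let $\mathcal G$ be the event that $d_t(s)\le Kt^{1-\eta}$ for all sellers $s$ and all times $t$. Then $\mathbb P(\mathcal G)\to1$ as $K\to\infty$.*

**Proof:** Consider two consecutive draws of one buyer. Condition on her earlier draws, which leave mass $z$, and on the unordered pair drawn, with masses $q\ge q'$. The two orders have probabilities proportional to $1/(z-q)$ and $1/(z-q')$, so the heavier seller is at least as likely to come first. Hence every draw has expected degree at most that of the first draw.

With $Q_t=\sum_sd_t(s)^2$, the first draw has expected degree $(1-\alpha)Q_t/E_t+\alpha E_t/t$. Therefore
$$\mathbb EQ_{t+1}\le(1+2\beta/t+C/t^2)\,\mathbb EQ_t+C .$$
As $\beta<1$, this gives $\mathbb EQ_t\le Ct^{2-3\eta}$ for some $\eta\in(0,1)$. Apply Markov's inequality at the powers of 2, and use the monotonicity of $Q_t$. □

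In each argument we first fix $K$ so that $\mathbb P(\mathcal G^c)$ is as small as needed.

We always have $q_t(s)\le1/\nu$, since $d_t(s)\le t$ and $E_t\ge\nu t$. Discarding repeats therefore inflates a probability by a factor of at most $(1-(\nu-1)\max_s q_t(s))^{-1}\le\nu$. Until $\mathcal G$ fails, this factor is at most $1+Ct^{-\eta}$. Each draw of buyer $t+1$ then lands on $s$ with conditional probability at most
$$(1+Ct^{-\eta})\frac{W_s}{\nu t},\qquad W_s=\beta d(s)+\alpha\nu, \tag{1}$$
where $d(s)$ is the current degree. For $\nu=1$ there are no repeats, so (1) and the next lemma hold without $\mathcal G$.

**Lemma 6** *Let $m\ge1$. Prescribe the outcomes of $e$ draws made by vertices arriving after time $m\vee\nu$, with $\pi_v$ of them landing on $v$. The probability that $\mathcal G$ holds and all prescriptions are met is at most*
$$C^{e+m}\prod_v\pi_v!\ \prod_{b\to s}\frac1b\Bigl(\frac b{s\vee m}\Bigr)^{\beta}\ \prod_{s\to b}\frac1s\Bigl(\frac s{b\vee m}\Bigr)^{\gamma}.$$
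*Consequently, every graph $H$ on specified vertices with $e\ge1$ edges satisfies*
$$\mathbb P(H\subseteq G,\ \mathcal G)\le C^e\prod_v\deg_H(v)!\prod_{(b,s)\in H}\frac1n\Bigl(\frac ns\Bigr)^{\beta}\Bigl(\frac nb\Bigr)^{a}. \tag{2}$$
*Inequality (2) also holds with $(\beta,a)$ replaced by $(\beta',1-\beta')$, for any $\beta'\in[\beta,1-\gamma]$.*

**Proof:** We may assume $m\ge\nu$. Condition on the graph at time $m$ and reveal the buyers' draws one at a time. Let $\pi_s$ now count the prescriptions on $s$ that are still pending, and put
$$Z=\prod_sW_s(W_s+\beta)\cdots\bigl(W_s+(\pi_s-1)\beta\bigr).$$
Unborn sellers are given their degree at birth. Set $Z=0$ once a prescription or $\mathcal G$ fails.

An unprescribed draw landing on $s$ multiplies $Z$ by $1+\pi_s\beta/W_s$. By (1), such a draw multiplies $Z$ in expectation by at most
$$\exp\Bigl((1+Ct^{-\eta})\frac{\beta}{\nu t}\sum_{s\le t}\pi_s\Bigr).$$
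A prescribed draw that succeeds divides $Z$ by $W_s$, so its expected multiplier is at most $C/t$. Each prescription $b\to s$ thus contributes at most $Cb^{-1}(b/(s\vee m))^\beta$ in total. On the event in question, $Z$ ends at 1.

Initially $Z\le C^{e+m}\prod\pi_s!$. This holds because $d(d+1)\cdots(d+\pi-1)\le2^{d+\pi}\pi!$ and the degrees at time $m$ sum to $O(m)$. The sellers' draws are independent of the buyers', and are treated in the same way with weights $\gamma d(b)+\alpha$.

For (2), take $m=\nu$ and sum over the at most $\nu$ draws that could create each edge. Initial edges cost only a constant. If $b>s$, then $b^{-1}(b/s)^\beta\le s^{-\beta'}b^{\beta'-1}$. If $s>b$, the same quantity bounds $s^{-1}(s/b)^\gamma$. □

Put $n_0=\lceil n/2\rceil$, and call a vertex *late* if it arrives after time $n_0$.

**Lemma 7** *(a) With probability at least $1-Ce^{-cn}$, at least $n/8$ late buyers are childless. If $\nu=1$, the same holds for sellers.*

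*(b) Fix $\ell$ late vertices. For $e$ of them, each of which makes only one draw, prescribe that this draw lands on a given older member of the set. For $n$ large in terms of $\ell$, the probability that this happens and no other draw lands in the set is at least $c^\ell n^{-e}$.*

**Proof:** (a) For large $n$, each late seller draws a non-late buyer with conditional probability at least $\min(E_{n_0}/E_n,\,n_0/n)\ge1/3$. By a Chernoff bound, at least $n/8$ of them do so. There are equally many late buyers and late sellers, so at least $n/8$ late buyers are never drawn. For $\nu=1$ the model is symmetric.

(b) Each prescribed draw succeeds with conditional probability at least $1/((1+\nu)n)$. The set has total degree $O(\ell)$ as long as the event has not failed. So each of the $O(n)$ other late draws avoids it with conditional probability at least $1-C\ell/n$. □

A *leaf* is a vertex of degree 1 in $G$. When $\nu=1$, give an edge whose endpoints have indices $v\ge v'$ the weight $v^{-1}(v/v')^\beta$. Let $\mathrm{wt}(P)$ be the product of the weights along a path $P$.

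**Lemma 8** *Let $\nu=1$ and $\alpha<1$, and let $\mathcal F$ be the event in Lemma 7(a) for both sides. Let $P$ be a specified path with $\ell\ge1$ edges. The probability that $\mathcal F$ holds, $P\subseteq G$, and no buyer of $P$ has a leaf neighbor is at most*
$$C^\ell\,\mathrm{wt}(P)\prod_{\text{buyers }b\in P}(b/n)^{\beta/2}.$$
*The same holds with buyers and sellers exchanged.*

**Proof:** Condition on the buyers' draws. By Lemma 6, the edges of $P$ that they must create contribute their weights, up to a factor $C^\ell$. These draws also determine the set $F$ of childless late sellers, all of which are leaves. Assume $|F|\ge n/8$. We bound the probability that the sellers' draws create their edges of $P$ while no member of $F$ draws a buyer of $P$.

Put $x_b=d(b)+\alpha/\beta\ge1$. Seller $t+1$ draws an existing buyer $b$ with probability $(1+O(1/t))\beta x_b/t$. Let $\pi_b\le2$ be the number of pending prescriptions on $b$, and define
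$$Z=\prod_{b\in P}\frac{\Gamma(x_b+\pi_b-\frac12)}{\Gamma(x_b)},\qquad Z'=\prod_{b\in P}\frac{\Gamma(x_b+\pi_b)}{\Gamma(x_b)} .$$
As before, both are set to zero on failure.

Up to time $n_0$ we follow $Z$. An unprescribed draw has expected multiplier at most
$$\exp\Bigl(\frac\beta t\sum_{b\in P,\ b\le t}\bigl(\pi_b-\tfrac12\bigr)+\frac{C\ell}{t^2}\Bigr).$$
This expression is at least $e^{-\beta/2}$, since the sum has at most $t$ terms. A prescribed draw therefore has expected multiplier at most $C/t$ times the same expression. So $\mathbb EZ_{n_0}$ is at most $C^\ell$ times the product of the following factors:

- the weight of each edge prescribed up to time $n_0$;
- $(n_0/b)^\beta$ for each prescription still pending on a buyer $b\le n_0$;
- $(b/n_0)^{\beta/2}$ for each buyer $b\le n_0$ of $P$.

After time $n_0$ we follow $Z'$. Let $\Delta$ be the sum of $x_b$, at time $n_0$, over the buyers $b\le n_0$ of $P$. Each prescribed draw contributes at most $C/n$. Each draw by a member of $F$ must avoid $P$, and so contributes at most $e^{-c\Delta/n}$. The other draws contribute at most $C^\ell$ together.

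Finally, $Z'_{n_0}e^{-c\Delta}\le C^\ell Z_{n_0}$, because corresponding factors of $Z'$ and $Z$ have ratio $O(\sqrt{x_b})$. Multiplying the bounds for the two periods gives the lemma, since $(b/n)^{\beta/2}\ge c$ for late buyers. □

The next lemma limits how fast a branching structure can gain height. A *$\mu$-cascade from $j$* is a finite rooted tree with the following properties.

- Its nodes are labeled by sellers, with repeats allowed, and the root is labeled $j$.
- Every node has either no successors or exactly $\mu$.
- Each internal node carries a buyer adjacent in $G$ to its label and to the labels of its successors. These $\mu+1$ labels are distinct.
- Different nodes carry different buyers.

Write $H_i$ for the sum of the heights of the labels at depth $i$, and put $h_0=1+h(j)$.

**Lemma 9** *Let $\mu\ge1$ and $(\mu+1)a<1$. For every $\varepsilon>0$ there is $A\ge1$ such that the following holds for each $j$. On $\mathcal G$, outside an event of probability $\varepsilon$, every $\mu$-cascade from $j$ has $H_i\le2Ah_0\lambda^i$ for all $i$.*

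**Proof:** The hypothesis says $\lambda>\mu$. Fix $\sigma\in(\mu,\lambda)$ and put $M_i=Ah_0(2\lambda^i-\sigma^i)$. Then $H_0\le M_0$, and
$$\beta M_{i-1}-aM_i=-aAh_0(\lambda-\sigma)\sigma^{i-1}. \tag{3}$$
If the conclusion fails, truncation gives a cascade of some depth $d\ge1$ with $H_i\le M_i$ for $i<d$ and $H_d>M_d$. We bound the expected number of these on $\mathcal G$.

Such a cascade has at most $N=(d+1)\mu^d$ nodes, and there are at most $2^N$ tree shapes. Its $O(N)$ edges in $G$ are distinct, because its buyers are. The shapes, constants and factorials in (2) thus contribute at most $\exp(Cd^2\mu^d)$.

Summing (2) over one buyer gives
$$n^{-\mu-1}\sum_b(n/b)^{(\mu+1)a}\le Cn^{-\mu},$$
which amounts to a factor $C/n$ for each non-root node. The sellers contribute at most
$$\exp\Bigl(\beta M_0+2\beta\sum_{0<i<d}H_i+\beta H_d\Bigr).$$
For $0<\tau\le a$ and $0<i<d$, the constraints on the heights give
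$$2\beta H_i\le(1-\tau)H_i+(\beta-a+\tau)M_i,\qquad \beta H_d\le(1-\tau)H_d-(a-\tau)M_d .$$
We now sum freely over the labels, using $\frac1n\sum_se^{(1-\tau)h(s)}\le1/\tau$. The expected number is at most
$$\tau^{-N}\exp\Bigl(Cd^2\mu^d+\sum_{i=1}^d(\beta M_{i-1}-aM_i)+\tau\sum_{i=1}^dM_i\Bigr).$$
Take $\tau=c\lambda^{-d}$, with $c$ small and independent of $A$. By (3), the bound becomes $\exp(Cd^2\mu^d-cA\sigma^d)$. Its sum over $d\ge1$ tends to 0 as $A\to\infty$. □

The *cost* of a subgraph is the sum of $1+h(s)$ over its sellers. The cost of a walk is defined in the same way, with multiplicity.

**Lemma 10** *Let $a<1/2$. There is $c_0>0$ such that, uniformly in $j$, the following event has probability $o(1)$: $\mathcal G$ holds, and some connected subgraph of cost at most $2c_0\log n$ contains both $j$ and a cycle.*

**Proof:** Such a subgraph contains a path from $j$ together with one further edge from its last vertex to an earlier one. Suppose this graph has $\ell$ vertices, and hence $\ell$ edges. Then $\ell\le4c_0\log n$, and there are at most $\ell$ shapes.

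All degrees are at most 3, so the factors $(n/s)^\beta$ in (2) multiply to at most $n^{6c_0}$. Each seller other than $j$ has at most $n$ labels. A buyer of degree 2 contributes $\sum_b(n/b)^{2a}\le Cn$. At most one buyer has degree 3, and she contributes at most $Cn^{1+a}$. The probability is therefore at most
$$\sum_{\ell\le4c_0\log n}\ell\,C^\ell n^{a-1+6c_0},$$
which is $o(1)$ for small $c_0$. □

Lemmas 9 and 10 use only (2). They therefore remain true with any $\beta'\in[\beta,1-\gamma]$ in place of $\beta$, with $a$ and $\lambda$ changed accordingly.

We next show that the growth allowed by Lemma 9 is attained.

**Lemma 11** *Let $r$ and $g$ be integers with $2\le r\le\nu$, $ra<1$ and $g(r-1)\ge2$. Put $\mu=r-1$ and $\rho=\lambda/\mu>1$. For every $\varepsilon>0$ there are $C,\delta>0$ such that, for large $n$ and each $j\le\delta n$, the following holds with probability at least $1-\varepsilon$. There is a set $T\ni j$ of at most $CR_j^{\log(g\mu)/\log\rho}$ sellers, each of which is the first draw of $g$ childless buyers whose first $r$ draws all lie in $T$.*

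**Proof:** *Degrees.* Any seller among a buyer's first $\nu$ samples becomes her neighbor. So until $\mathcal G$ fails, $s$ gains an edge at time $t+1$ with probability at least
$$1-(1-q_t(s))^\nu\ge(1-Ct^{-\eta})\beta d_t(s)/t.$$
The function $\phi(d)=\Gamma(d-\frac12)/\Gamma(d)$ is of order $d^{-1/2}$ and satisfies $\phi(d+1)=(1-\frac1{2d})\phi(d)$. Hence $\mathbb E[\phi(d_{n_0}(s));\mathcal G]\le C(s/n)^{\beta/2}$ for $s\le n_0$. By Markov's inequality,
$$\mathbb P\bigl(d_{n_0}(s)<y(n/s)^\beta,\ \mathcal G\bigr)\le C\sqrt y\qquad(y>0). \tag{4}$$

*Layers.* Fix $\sigma\in(1,\rho)$. Put $x_0=h(j)\ge\log(1/\delta)$, and let
$$x_i=x_0(\rho^i+\sigma^i)/2,\qquad z_i=\min(x_i,\log n).$$
Let $D$ be the least $i\ge1$ with $x_i\ge\log n$. Then $\rho^D\le CR_j$, and
$$\rho z_i-z_{i+1}\ge cx_0\sigma^i\qquad(0\le i\le D). \tag{5}$$
For $i<D$, this follows from $\rho x_i-x_{i+1}=x_0(\rho-\sigma)\sigma^i/2$. For $i=D$, it follows from $\log n\ge x_{D-1}\ge x_0\sigma^{D-1}$.

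For $1\le i\le D$, put $m_i=\max(2\nu,\lceil ne^{-z_i}\rceil)$, which is at most $n_0$ for small $\delta$, and let
$$V_i=\{s\le m_i:\ d_{n_0}(s)\ge y2^{-i}(n/m_i)^\beta\}.$$
Set $V_0=\{j\}$ and $V_{D+1}=V_D$. By (4) and Markov's inequality, we have $d_{n_0}(j)\ge ye^{\beta z_0}$ and $|V_i|\ge m_i/2\ge\nu$ for all $1\le i\le D$, except with probability $C\sqrt y+\mathbb P(\mathcal G^c)$. Choose $K$ and then $y$ to make this less than $\varepsilon/2$.

Condition on such a history up to time $n_0$. Condition also on all the sellers' draws, assuming the event in Lemma 7(a). From the childless late buyers, form consecutive blocks numbered $0,\dots,D$ in order of arrival, with block $i$ of size $\lfloor n2^{-i-4}\rfloor$. Since $D=O(\log\log n)$, this size is at least $cn2^{-i}$.

*Ascent.* A buyer in block $i$ *serves* $s\in V_i$ if her first draw is $s$ and her next $\mu$ draws lie in $V_{i+1}$. Degrees never decrease, and at least $|V_{i+1}|/\nu$ members of $V_{i+1}$ are available at each draw. Whatever happened before her arrival, she therefore serves $s$ with probability at least
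$$c\,\frac{y2^{-i}e^{\beta z_i}}n\,\bigl(y2^{-i}e^{-az_{i+1}}\bigr)^\mu .$$
By (5), this probability times the size of the block is at least $cy^r2^{-(r+1)i}\exp(cx_0\sigma^i)$. For small $\delta$, that exceeds $x_02^{i+1}$ for all $i$. If $X$ is the number of buyers in block $i$ who serve $s$, then, conditionally on earlier blocks,
$$\mathbb P(X<g)\le2^g\,\mathbb E2^{-X}\le2^ge^{-x_02^i}.$$

Start with $T_0=\{j\}$. For each $s\in T_i$, select $g$ buyers of block $i$ who serve it. If $i+1<D$, let $T_{i+1}$ consist of draws $2,\dots,r$ of the selected buyers. Let $T_D=V_D$, which has at most $2\nu$ members. The buyers selected in block $D$ then have their first $r$ draws in $T_D$.

Each $T_i$ is determined before block $i$ begins, and $|T_i|\le2\nu(g\mu)^i$. The construction thus fails with probability at most $\sum_i2\nu(g\mu)^i2^ge^{-x_02^i}$, which is below $\varepsilon/4$ for small $\delta$. Take $T=\bigcup_{i\le D}T_i$. Its size is at most $C(g\mu)^D$. □

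The last statistical lemma concerns the other phase. Let $\alpha\nu^2>1$, let $r=\lfloor1/a\rfloor$, and fix $w'>1/(\nu-r)$. For a nonempty set $B$ of buyers arriving after time $\nu$, let $S(B)$ be the set of sellers they draw. Call $B$ *crowded* if, for every $U\subseteq S(B)$, at least $w'|U|$ members of $B$ draw a seller in $U$.

**Lemma 12** *For every $\varepsilon>0$ there is an integer $\Lambda\ge\nu$ such that, with probability at least $1-\varepsilon$, no crowded set $B$ has all its indices greater than $\Lambda|B|$.*

**Proof:** Consider the graph formed by the draws of a crowded set. We first find edge weights $\xi_e\in[0,1]$ such that, at every seller $s$ and every buyer $b$,
$$\sum_{e\ni s}\xi_e=1,\qquad \sum_{e\ni b}\min(a,1-\xi_e)\ge1+\eta_0. \tag{6}$$
Here $\eta_0>0$ depends only on $\alpha$, $\nu$ and $w'$.

Let $\xi^0_e$ be the reciprocal of the degree, in this graph, of the seller on $e$. A buyer has at most $1/w'<\nu-r$ neighbors of degree 1. So at least $r+1$ of her edges have $\xi^0_e\le1/2$. If $r\ge2$, then $a\le1/2$ and $(r+1)a>1$, so $\xi=\xi^0$ works.

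If $r=1$, put $\theta=a-\frac12>0$. By max-flow min-cut and crowdedness, there are weights $\xi^1\ge0$ that sum to 1 at each seller and to at most $1/w'$ at each buyer. Take $\xi=(1-\theta)\xi^0+\theta\xi^1$. There are two cases at a buyer $b$.

- If all her edges have $1-\xi_e\le a$, her sum in (6) is at least $(1-\theta)+\theta(\nu-1/w')>1$.
- Otherwise one edge contributes $a$, and a different edge with $\xi^0_e\le1/2$ contributes at least $(1-\theta)/2$. Her sum is at least $1+\theta/2$.

This proves (6). Put $\eta_1=\eta_0/(\nu+1)$ and $\beta_e=\max(\beta,\xi_e)+\eta_1$. Then
$$\sum_{e\ni s}\beta_e\ge1+\eta_1,\qquad\sum_{e\ni b}(1-\beta_e)\ge1+\eta_1 .$$

Now fix $m=|B|$ and $\ell=|S(B)|\le\nu m$. A *shape* is a map from the $\nu m$ draws of $m$ numbered buyers onto $\ell$ numbered sellers. Fix a crowded shape, with seller degrees $\pi_1,\dots,\pi_\ell$, and choose exponents $\beta_e$ for it as above.

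Given indices for its vertices, write $\bar s=(s\vee m)/m$ and $\bar b=b/m$. A feasible draw has $\bar b\ge\bar s\ge1$, so its factor in Lemma 6 is at most $m^{-1}\bar s^{-\beta_e}\bar b^{\,\beta_e-1}$. Also,
$$\sum_s\bar s^{-1-\eta_1}\le Cm,\qquad\sum_{b>\Lambda m}\bar b^{-1-\eta_1}\le Cm\Lambda^{-\eta_1}.$$
On $\mathcal G$, the expected number of embeddings of this shape with all buyers above $\Lambda m$ is therefore at most
$$C^m\,m^{\ell+m-\nu m}\,\Lambda^{-\eta_1m}\prod_i\pi_i! .$$

There are fewer than $2^{\nu m}$ degree sequences, and each belongs to at most $(\nu m)!/\prod_i\pi_i!$ shapes. Each crowded set is counted $m!\,\ell!$ times. We have $(\nu m)!\le(\nu m)^{\nu m}$, and both $m^m/m!$ and $m^\ell/\ell!$ are at most $e^m$. So the expected number of offending sets of size $m$ is at most $(C\Lambda^{-\eta_1})^m$. Sum over $m\ge1$ and take $\Lambda$ large. □

### 6.2 Economics of the Graph

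For a set $S$ of sellers, let $B(S)$ be the set of buyers whose neighbors all lie in $S$. Call $S$ a *$w$-certificate* if the buyers in $B(S)$, each spending at most 1 along her edges, can pay at least $w$ to every member of $S$.

**Lemma 13** *$\mathrm{Cert}_w(j)$ is the least size of a $w$-certificate containing $j$. An algorithm as in Section 2 that announces $p_j\ge w$ has read the lists of at least $w\,\mathrm{Cert}_w(j)$ buyers.*

**Proof:** In a subgraph with a seller frontier, the sellers with price at least $w$ form a $w$-certificate, because a buyer who pays one of them has no cheaper neighbor.

Conversely, let $S$ be a $w$-certificate. The subgraph on $S\cup B(S)$ has a seller frontier. Let $U$ be its set of sellers with price below $w$. At least $w|U|$ buyers of $B(S)$ are adjacent to $U$, and they spend all their money in $U$. So $U$ is empty.

For the last claim, attach more than $1/w$ new leaf sellers to every unread buyer. The new network is consistent with everything read, so in it $j$ lies in a $w$-certificate $S$. No unread buyer belongs to $B(S)$, since she cannot pay $w$ to each of her leaves. Thus $S$ contains no new seller, and it is a certificate in $G$ paid for by at least $w|S|$ read buyers. □

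**Proof:** (of Theorem 1) *Errors force long paths.* Suppose $p_j^{(k)}\ne p_j$. Name the equilibria of $G$ and of the ball $(p^-,f^-)$ and $(p^+,f^+)$, in the order that makes $p_j^-<p_j^+$. The error at $j$ is at most the number of edges at $j$ with $f^+>f^-$.

Start a walk along any such edge. Leave each buyer by an edge with $f^->f^+$, and each seller by an edge with $f^+>f^-$. We claim that the walk can be continued at every vertex whose distance from $j$ is less than $k$.

At a buyer, this holds because she spends 1 in both equilibria. If she is entered from $s$ and left towards $s'$, her optimality gives $p^+_{s'}\ge p^+_s$ and $p^-_{s'}\le p^-_s$. So $p^+_{s'}>p^-_{s'}$, and the walk can be continued from $s'$. It never reverses an edge, so in the tree $G$ it is a path $j=v_0,\dots,v_k$.

A leaf seller has price at most 1, and a seller with a leaf buyer has price at least 1. Hence, if $p_j^+>1$, no buyer among $v_0,\dots,v_{k-1}$ has a leaf neighbor. Otherwise $p_j^-<1$, and no seller among them has one. Call a path with either property *bare*.

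Let $N$ be the number of edges of $G$ that begin a bare path of $k-1$ edges starting at a seller. We have shown that
$$\sum_j|p_j^{(k)}-p_j|\le N\le2n.$$

*Counting bare paths.* Indices along a path decrease to an oldest vertex, its *apex*, and then increase. The only possible tie is across the initial edge, in which case we take either endpoint as the apex. An edge with indices $v\ge v'$ has weight $n^{-1}e^{(1-\beta)h(v)+\beta h(v')}$. Since $2\beta\le1$,
$$\mathrm{wt}(P)\le n\prod_{v\in P}\frac1v .$$

First consider bare paths whose heights are all at most $k^2$. Charge each non-apex vertex to itself if it is on the side with no leaf neighbors, and otherwise to its neighbor towards the apex. No vertex is charged more than three times. So the last product in Lemma 8 is at most $\prod_{v\ne\text{apex}}(v/n)^{\beta/6}$.

The sum of $1/v$ over the apex is at most $1+k^2$. For each other vertex, $\sum_vv^{-1}(v/n)^{\beta/6}\le6/\beta$. The indices on each side of the apex are strictly ordered. On $\mathcal F$, the expected number of these paths is therefore at most
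$$nC^k(1+k^2)\sum_{i=0}^{k-1}\frac1{i!\,(k-1-i)!}\le\frac{nC^k}{k!}.$$

Every other edge counted by $N$ is the first edge of a path of $i$ edges, $1\le i\le k$, that climbs monotonically to a vertex $v$ with $h(v)>k^2$. To see this, stop the bare path at its first such vertex. If that vertex is $j$, use the first edge alone, directed towards its older end.

Such a path has weight at most $n(v/n)^{1-\beta}\prod_{v'}1/v'$, where the product is over all its vertices. The vertices other than $v$ contribute at most $(1+h(v))^i/i!\le4^ie^{(1+h(v))/4}$. By Lemma 6 and $1-\beta\ge1/2$, the expected number of these paths is at most
$$nC^k\sum_{v:\,h(v)>k^2}\frac1v\Bigl(\frac vn\Bigr)^{1/4}\le nC^ke^{-k^2/4}\le\frac{nC^k}{k!}.$$

Thus $\mathbb E[N;\mathcal F]\le nC^k/k!$. With Lemma 7(a), this proves (a). It also gives $\mathbb P(N\ge1)\le nC^k/k!+Ce^{-cn}$, which proves the final assertion of the theorem.

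*The lower bound.* For $\ell\in\{k+1,k+2\}$, say that seller $j$ has *type $\ell$* if there is a path $j=v_0,v_1,\dots,v_\ell,z$ such that $v_i$ draws $v_{i+1}$ for $i<\ell$, $z$ draws $v_\ell$, and no other draw lands on the path. This path is determined by $j$.

Any $\ell+2$ distinct late indices can be assigned in increasing order to $v_\ell,z,v_{\ell-1},\dots,v_0$. By Lemma 7(b), the expected number of sellers of each type is at least
$$\binom{\lfloor n/2\rfloor}{\ell+2}c^{\ell+2}n^{-\ell-1}\ge\frac{nc^k}{k!}.$$

Only $v_\ell$ can have a neighbor outside the path. If $\ell$ is even, the path has a seller frontier and a perfect matching, so $p_j\ge1$.

If $\ell$ is odd, the path has a buyer frontier, with $m=(\ell+1)/2$ buyers and $m+1$ sellers. Let its $i$th buyer pay $(m+1-i)/(m+1)$ to the preceding seller and $i/(m+1)$ to the following one. All prices then equal $m/(m+1)$, so $p_j\le1-2/(k+5)$.

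Both types have the same rooted ball of radius $k$. Any estimate therefore errs by at least $1/(k+5)$ on all sellers of one type. This proves (b). □

**Proof:** (of Theorem 2) Take a late buyer and two later sellers. By Lemma 7(b), with probability at least $cn^{-2}$ the two sellers are leaves and are her only children. Their prices then sum to at most 1. Such triples are disjoint, and prices average to 1. So for some $c_1>0$ independent of $K$,
$$\mathbb E\sum_j(p_j-1)_+=\mathbb E\sum_j(1-p_j)_+\ge c_1n .$$
Fix $K$ with $\mathbb P(\mathcal G^c)\le c_1/2$.

Let $Y_j$ be the event that the ball of radius $k$ around $j$ contains a cycle. If $p_j^{(k)}\ge1$, consider the sellers with price at least 1 in the ball and the buyers who pay them. This subgraph has at least as many buyers as sellers, and each buyer has at least two edges in it. So it contains a cycle.

Off $Y_j$, the error at $j$ is therefore at least $(p_j-1)_+$. Since $p_j\le d_n(j)$ and $\sum_jp_j=n$,
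$$\mathrm{Err}_n(k)\ge\frac{c_1}2-\frac1n\sum_j\mathbb E[d_n(j);\,Y_j\cap\mathcal G]. \tag{7}$$

Use (2) and Lemmas 9 and 10 with $\beta'=\nu/(1+\nu)$ and $\mu=1$, so that $\lambda$ becomes $\nu$. Let $j\ge n/\log n$. A path from $j$ to a seller is a 1-cascade. On the event in Lemma 9, every path of at most $k$ edges from $j$ thus has cost $O(Ah_0\nu^{k/2})=o(\log n)$.

On $Y_j$, two distinct such paths have the same endpoint, and their union contains a cycle. Lemma 10 applies to this union. Since $\varepsilon$ in Lemma 9 is arbitrary, $\mathbb P(Y_j\cap\mathcal G)\to0$ uniformly over these $j$.

Applying (2) to one and two edges at $j$ gives $\mathbb E[d_n(j)^2;\mathcal G]\le C(n/j)^{2\beta'}$ for every $j$. By Cauchy–Schwarz, the last term in (7) is at most
$$\frac Cn\sum_j(n/j)^{\beta'}\,\mathbb P(Y_j\cap\mathcal G)^{1/2}=o(1).\qquad\square$$

**Proof:** (of Theorem 3) For (b), apply Lemma 11 with $r=\nu$ and $g=w$. A childless buyer has no neighbors besides her draws. If each selected buyer pays her first draw, then $T$ is a $w$-certificate.

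For (a), put $\mu=\nu-1$. Work on the event that $\mathcal G$ and the conclusion of Lemma 9 hold, and that no subgraph as in Lemma 10 exists. Its probability can be made at least $1-\varepsilon$.

Let $S\ni j$ be a $w$-certificate. Since $w$ is an integer, Hall's theorem assigns to each $s\in S$ a list of $w$ adjacent buyers in $B(S)$, with no buyer assigned twice. For each buyer assigned to $s$, fix $\mu$ of her neighbors other than $s$. These lie in $S$.

A *step* goes from a seller through one of its assigned buyers to one of her $\mu$ fixed neighbors. A walk from $j$ made of steps never backtracks, because consecutive sellers differ and have disjoint lists. Call such a walk *light* if its cost is at most $c_0\log n$.

Distinct light walks end at distinct sellers. Otherwise their union would contain a cycle and have cost at most $2c_0\log n$. It therefore suffices to find many light walks.

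Fix $D$ and a word $\omega\in\{1,\dots,w\}^D$. An *$\omega$-walk* has at most $D$ steps and uses the $\omega_i$th assigned buyer at step $i$. The $\omega$-walks whose proper prefixes are all light form a $\mu$-cascade, labeled by their endpoints. Its buyers are distinct, because its internal nodes are light walks and so end at distinct sellers. By Lemma 9, the sum of $1+h$ over depth $i$ of this cascade is at most $3Ah_0\lambda^i$.

There are $\mu^D$ $\omega$-walks with $D$ steps. Each one that is not light has a shortest non-light prefix. This prefix lies in the cascade and has cost above $c_0\log n$. A node at depth $i$ is a prefix of $\mu^{D-i}$ of the walks. So the number of non-light walks is at most
$$\frac1{c_0\log n}\sum_{i=0}^D\mu^{D-i}\cdot3Ah_0\lambda^i\le\frac{C_1\lambda^D}{R_j}$$
for a constant $C_1$.

Choose the largest $D\ge0$ with $C_1(\lambda/\mu)^D\le R_j/2$. If there is none, then $R_j$ is bounded and (a) is trivial. Otherwise at least half the $D$-step walks for each word are light. Summing over the $w^D$ words gives
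$$|S|\ge\tfrac12(w\mu)^D\ge cR_j^\kappa .\qquad\square$$

**Proof:** (of Theorem 4) (a) Choose $\zeta>0$ with $w'=w-2\zeta>w^*$, and put $M=\lceil1/\zeta\rceil$. Take $\Lambda$ from Lemma 12, with failure probability $\varepsilon/2$.

Every buyer has degree at least $\nu$. So seller $t+1$ draws any given existing buyer with conditional probability at least $1/(2t)$. If $J_b$ is the number of children of $b$, then $\mathbb E2^{-J_b}\le C(b/n)^{1/4}$, and hence $\mathbb P(J_b<M)\le C(b/n)^{1/4}$.

Let $X(x)$ count the buyers $b\le x$ with $J_b<M$. Then $\mathbb EX(x)\le Cx(x/n)^{1/4}$. Apply Markov's inequality at the powers of 2. For small $\delta$, with probability at least $1-\varepsilon/2$,
$$X(x)\le\frac{\zeta x}{\Lambda(w+1)}\qquad\text{for all }1\le x\le\Lambda(w+1)\delta n. \tag{8}$$

Suppose that (8) holds and that $S$ is a nonempty $w$-certificate with $|S|\le\delta n$. Choose $B_0\subseteq B(S)$ of size $\lceil w|S|\rceil\le(w+1)|S|$.

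All children of members of $B_0$ lie in $S$, and no seller is a child of two buyers. So at most $\zeta|S|$ members of $B_0$ have $M$ or more children. By (8), at most $\zeta|S|$ of the others have index at most $\Lambda|B_0|$. This leaves a set $B_1$ of at least $w'|S|$ buyers, all with indices above $\Lambda|B_0|$, whose draws lie in $S$.

Choose a nonempty $B\subseteq B_1$ that maximizes $\varrho=|B|/|S(B)|$. Then $\varrho\ge w'$. For any $U\subseteq S(B)$, maximality shows that at most $\varrho(|S(B)|-|U|)$ members of $B$ avoid $U$. So at least $\varrho|U|$ members draw a seller in $U$, and $B$ is crowded. All its indices exceed $\Lambda|B|$, which is the event excluded by Lemma 12.

(b) Choose an integer $g\ge2$ with $g\,(1-(\nu-r)w)\ge w$. Since $1/a$ is not an integer, we have $ra<1$, and Lemma 11 supplies a set $T$. For each member of $T$, select $g$ buyers as in that lemma. Let $S$ be the set of all their draws, so that $|S|\le\nu g|T|\le(\log n)^C$.

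Let each selected buyer pay $w$ to each of her last $\nu-r$ draws, and the remainder to her first draw. Every member of $S$ either lies in $T$ or is one of these last draws. In both cases it receives at least $w$, so $S$ is a $w$-certificate.

(c) Choose $g$ as in (b). Condition on the sellers' draws, assuming the event in Lemma 7(a). Each of at least $n/8$ childless late buyers draws $j$ first with conditional probability at least $1/((1+\nu)n)$. So with probability bounded away from zero, at least $g$ of them do. The payments in (b) make the draws of $g$ such buyers a $w$-certificate of size at most $\nu g$. □
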